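# Linear Non-Gaussian Models on Minimal Latent Trees with Feedback: Identifiability and Cumulant-Based Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear non-Gaussian models on a tree whose edges may point one way or both ways, so that latent variables may form overlapping feedback loops. We assume that every latent vertex has at least two children and that the absolute values of the coefficients form a matrix of spectral radius below one. Under these conditions the observed distribution determines the graph and all coefficients, up to the names and scales of the latent variables. No genericity or faithfulness assumption is needed. Suppose further that each latent vertex on a two-way edge has at least three children and that all disturbances have nonzero fourth cumulant. Then the exact fourth cumulant tensor yields the model in polynomially many operations, whereas cumulants up to order three need not determine the graph. For the same graphs, under fixed bounds on the coefficients and disturbances, polynomially many samples suffice at any latent depth, using one cumulant of order at least five.

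## 1 Introduction

Non-Gaussian disturbances make the direction of a linear causal effect visible in observational data [Shimizu et al., 2006]. Lee [2026] applies this principle to *minimal latent polytrees*, in which every unobserved vertex has at least two children. He forms a discrepancy matrix from second and third cumulants, which locates lowest common ancestors, and passes it to the algorithm of Etesami et al. [2016].

Many tree-shaped systems, however, transmit influence in both directions. In a linearised radial power network, each voltage depends on the voltages at all neighbouring nodes, and often only the terminals are metered. Feedback removes the tools on which latent tree methods rest. Two vertices need not have a lowest common ancestor, correlations do not multiply along paths, and conditioning on a vertex does not separate its neighbours.

We show that the minimality condition for polytrees still gives identifiability under feedback, provided the weights of all walks are absolutely summable. We also determine, to within one, the order of cumulants needed for recovery.

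**Related work.** Tramontano et al. [2022] learn fully observed non-Gaussian polytrees. Sepehr and Materassi [2019] and Cai et al. [2024] treat latent polytrees, and Adams et al. [2021] give identifiability conditions for general latent acyclic models. For fully observed cyclic models, Lacerda et al. [2008] use independent component analysis (ICA), and Drton et al. [2025] give a moment-based method for graphs with disjoint cycles.

The closest work is that of Dai et al. [2026], who characterise distributional equivalence for arbitrary cyclic graphs with latent vertices. Their procedure starts from an overcomplete ICA solution, assumes faithfulness, and returns an equivalence class. On trees we obtain a unique answer at every admissible parameter value, and we compute the ICA solution itself.

Second-moment methods for two-way trees allow Gaussian noise, but they require hidden nodes to be non-adjacent [Talukdar et al., 2018, Deka et al., 2020] or use information about the injected disturbances [Park et al., 2020]. Unstructured fourth-order ICA [De Lathauwer et al., 2007] does not cover our class: already for one latent parent of two observed leaves, the fourth cumulant has infinitely many three-term decompositions.

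Several ingredients are borrowed. Walk-summability comes from Malioutov et al. [2006], and the use of ICA uniqueness for latent causal models from Hoyer et al. [2008]. Our minimum ratio is related to the path-product inequality [Johnson and Smith, 1999] and to estimators for max-linear models [Gissibl et al., 2021]. Our contrasts are analogues of the residuals of Cai et al. [2019].

**Contributions.** For walk-summable models on minimal latent trees with feedback, we prove the following.

(C1) *Global identifiability* for arbitrary independent non-Gaussian disturbances (Theorem 4.3).

(C2) *Recovery from the exact cumulant of order $2m+4$*, if no disturbance has zero cumulant of that order (Theorem 5.4). Here $m$ bounds the length of two-way chains of latent vertices with exactly two children. The number of operations is polynomial for fixed $m$.

(C3) *A lower bound:* cumulants up to order $\max(3,2m+2)$ do not always determine the graph (Theorem 5.6). Thus order four is optimal when $m=0$.

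(C4) *Polynomial sample complexity at any latent depth* when $m=0$, using a cumulant of order at least five and the bounds (6.1) (Theorem 6.1).

**Organisation.** Section 2 collects preliminaries and Section 3 defines the model. Section 4 introduces a ratio discrepancy and proves identifiability. Section 5 gives the recovery algorithm and the lower bound. Section 6 treats finite samples, and Section 7 concludes.

## 2 Linear Non-Gaussian Structural Causal Models

Let $G=(V,E)$ be a directed graph without self-loops. If $u\to v$, then $u$ is a parent of $v$ and $v$ is a child of $u$. If also $v\to u$, the pair is a *two-way edge*. The *skeleton* has one undirected edge for each adjacent pair. We partition $V=O\cup L$ into observed and latent vertices and put $p=|O|$.

### 2.1 Structural Equations

Let $\Lambda=(\lambda_{uv})$ satisfy $\lambda_{uv}\ne0$ exactly when $u\to v$. The structural equations are
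$$X=\Lambda^\top X+\varepsilon ,$$
with independent disturbances $\varepsilon_v$. We call $\Lambda$ *walk-summable* if $\rho(|\Lambda|)<1$, where $\rho$ is the spectral radius and the absolute value is entrywise. This is assumed throughout.

Put $W=I-\Lambda^\top$ and $M=W^{-1}$. The weight of a directed walk is the product of its coefficients, and $M_{vu}$ is the absolutely convergent sum of the weights of all walks from $u$ to $v$. Induced subgraphs are also walk-summable, so every principal submatrix of $W$ is invertible. The first-return walks at $u$ have total weight $r$ with $|r|<1$, so $M_{uu}=1/(1-r)>1/2$.

Let $t(u,v)$ be the total weight of the walks from $u$ to $v$ that never return to $u$, with $t(u,u)=1$. Cutting a walk at its last visit to $u$ shows that
$$\text{the walks from $z$ to $v$ that visit $u$ have total weight } M_{uz}\,t(u,v). \tag{2.1}$$
In particular, $M_{vu}=M_{uu}t(u,v)$.

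The *column* of a vertex $z$ is $a_z=(M_{iz})_{i\in O}$, with entries $a_{iz}$. Thus $X_O=\sum_z a_z\varepsilon_z$. The identity $MW=I$ gives
$$a_v=\mathbf 1_{\{v\in O\}}\,e_v+\sum_{c}\lambda_{vc}\,a_c. \tag{2.2}$$

### 2.2 Non-Gaussianity and Cumulants

We count constants as Gaussian.

**Theorem 2.1** (Kagan et al., 1973, Thm. 10.3.1). *Let the finite sums $\sum_z a_z\varepsilon_z$ and $\sum_y b_y\varepsilon'_y$ have the same distribution. Suppose that in each sum the variables are independent and non-constant, and the vectors are nonzero and pairwise non-proportional. If $\varepsilon_z$ is non-Gaussian, then $a_z$ is proportional to some $b_y$.*

If $\varepsilon_z$ has $k$th cumulant $\kappa_z$, then the $k$th cumulant tensor of $X_O$ is
$$\mathcal C^{(k)}=\sum_{z\in V}\kappa_z\,a_z^{\otimes k}. \tag{2.3}$$
A symmetric tensor $K=\sum_j w_jb_j^{\otimes k}$ can be contracted with a homogeneous polynomial $F$. The result,
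$$K[F]=\sum_j w_jF(b_j)\,b_j^{\otimes(k-\deg F)},$$
is computed from the entries of $K$ without knowing the decomposition.

**Lemma 2.2** (Sylvester). *Let $b_1,\dots,b_r$ be nonzero, pairwise non-proportional vectors in a plane. Their $d$th tensor powers are independent if $d\ge r-1$. If $d\ge2r-1$ and all $w_j\neq0$, the terms of $K=\sum_j w_jb_j^{\otimes d}$ can be computed from $K$ and $r$.*

*Proof.* The first claim follows from the Vandermonde determinant. Hence, if $d\ge 2r-1$, a binary form $q$ of degree $r$ satisfies $K[q]=0$ exactly when it vanishes at every $b_j$. Solve this linear system for $q$, find its roots, and then solve linearly for the weights. □

### 2.3 Tree Models

Suppose the skeleton is a forest, and fix a tree $T$ on $V$ that contains it. Paths and neighbours refer to $T$. The *branches* at $u$ are the components of $T-u$.

**Lemma 2.3.** *Let $\mu$ be the largest entry of $(I-|\Lambda|)^{-1}$.*

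1. *If $u$ lies on the path from $z$ to $v$, then $M_{vz}=M_{uz}t(u,v)$ and $t(z,v)=t(z,u)t(u,v)$.*
2. *We have $t(u,v)\ne0$ exactly when the path from $u$ to $v$ is directed. If $u\to v$, then $|t(u,v)|\ge|\lambda_{uv}|/2$.*
3. *If $u\neq v$, then $|t(u,v)t(v,u)|\le1-1/\mu<1$.*

*Proof.* Part 1 follows from (2.1). It reduces the other parts to neighbours $u,v$.

For neighbours, $t(u,v)=\lambda_{uv}M'_{vv}$, where $M'$ is the matrix $M$ of the graph $G-u$. Since $M'_{vv}>1/2$, part 2 follows.

Let $\tau$ be the value of $t(u,v)t(v,u)$ for the coefficients $|\Lambda|$. Alternately concatenating walks counted by $t(u,v)$ and by $t(v,u)$ gives closed walks at $u$. These are distinct, because the crossings of the edge determine the pieces. Hence $\sum_{j\ge0}\tau^j\le\mu$, which proves part 3. □

## 3 Latent Feedback Tree Model

**Definition 3.1.** A *minimal latent feedback tree model* is a model as in Section 2.1 such that:

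(i) the skeleton of $G$ is a forest;

(ii) every latent vertex has at least two children;

(iii) $\Lambda$ is walk-summable;

(iv) the disturbances are independent and non-Gaussian.

Condition (iii) is automatic for polytrees, so the definition contains the model of Lee [2026]. On a forest, the characteristic polynomial of $\Lambda$ depends only on the loop gains $\lambda_{uv}\lambda_{vu}$. When these are nonnegative, (iii) is therefore the usual stability condition $\rho(\Lambda)<1$.

Condition (ii) cannot be dropped. A childless latent vertex can be deleted. A latent vertex with one child can be substituted into the equation of that child, which contracts an edge of the skeleton. Neither operation changes $X_O$.

**Definition 3.2.** Two models on the same set $O$ are *isomorphic* if, after renaming latent vertices, $\lambda'_{uv}=\lambda_{uv}s_u/s_v$ for nonzero numbers $s_v$ that equal $1$ on $O$.

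**Definition 3.3.** A *relay* is a latent vertex that has exactly two children and lies on a two-way edge. The *relay length* is the largest number of vertices on a path consisting of relays joined by two-way edges. It is zero if there are no relays.

Polytrees have no relays. Neither do fully two-way trees whose latent vertices have degree at least three.

### 3.1 Key Property of the Model

**Lemma 3.4.** *If $y\to c$, then the branch at $y$ containing $c$ has an observed vertex $i$ with $t(y,i)\ne0$. If there are no relays, $i$ can be chosen within distance $1+\log_2|V|$ of $y$.*

*Proof.* Walk from $y$ to $c$. At a latent vertex, move to a child other than the vertex just left. This traces a directed path in a finite tree, so it ends at an observed vertex.

Without relays, there are at least two choices at every latent vertex. If none of these paths meets $O$ in fewer than $d$ steps from $c$, there are at least $2^d$ vertices at distance $d$ from $c$. Hence $d\le\log_2|V|$. □

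## 4 Ratio Discrepancy Matrix

The columns $a_z$ contain only the observed rows of $M$. The following matrix restores the latent rows.

**Definition 4.1.** For $y,z\in V$, the *ratio discrepancy* $\gamma(y,z)$ is the number of smallest absolute value among the ratios
$$a_{iz}/a_{iy},\qquad i\in O,\quad a_{iy}\neq0 .$$
We write $\Gamma=[\gamma(y,z)]$.

**Proposition 4.2.** *In a minimal latent feedback tree model, $\gamma$ is well defined and*
$$\gamma(y,z)=M_{yz}/M_{yy}.$$
*Consequently the columns $a_z$ are nonzero and pairwise non-proportional.*

*Proof.* Let $a_{iy}\ne0$, and let $w$ be the vertex common to the three paths joining $y$, $z$ and $i$. Lemma 2.3 gives
$$a_{iy}=M_{yy}\,t(y,w)\,t(w,i),\qquad a_{iz}=M_{wz}\,t(w,i),\qquad M_{yz}=M_{wz}\,t(w,y).$$
Therefore
$$\frac{M_{yz}}{M_{yy}}=\frac{a_{iz}}{a_{iy}}\;t(y,w)\,t(w,y). \tag{4.1}$$
The factor $t(y,w)t(w,y)$ equals $1$ if $w=y$ and has absolute value below $1$ otherwise. So each ratio either equals $M_{yz}/M_{yy}$ or has strictly larger absolute value.

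It remains to find an $i$ with $a_{iy}\ne0$ and $w=y$. If $y$ is observed, take $i=y$. Otherwise $y$ has a child in a branch not containing $z$, and Lemma 3.4 supplies $i$.

Thus $\Gamma=D^{-1}M$ with $D=\operatorname{diag}(M_{vv})$, and $\Gamma$ is invertible. Proportional vectors $a_z,a_{z'}$ would give proportional columns of $\Gamma$. □

**Algorithm 1** Realise$(\tilde A)$

*Require:* a matrix $\tilde A$ whose columns are the $a_z$, in unknown order and with unknown nonzero scales.
*Ensure:* the coefficient matrix, up to isomorphism.

1. Compute the ratio discrepancy matrix $\tilde\Gamma$ of $\tilde A$.
2. Divide each column of $\tilde\Gamma^{-1}$ by its diagonal entry, and call the result $N$.
3. For each $i\in O$, find the unique nonzero entry $s_i$ in row $i$ of $\tilde AN$, and give its column the label $i$. The other columns are latent.
4. Let $S_O$ be diagonal, with entries $s_i$ on $O$ and $1$ elsewhere. Return $(I-S_ONS_O^{-1})^\top$.

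**Theorem 4.3** (Global identifiability). *Algorithm 1 is correct for every minimal latent feedback tree model. Two such models with the same distribution of $X_O$ are isomorphic.*

*Proof.* The algorithm is equivariant under column permutations, so let $\tilde A=M_{O,V}S$ with $S=\operatorname{diag}(s_v)$. Proposition 4.2 gives $\tilde\Gamma=S^{-1}D^{-1}MS$, and hence $\tilde\Gamma^{-1}=S^{-1}WSD$. Since $W$ has unit diagonal,
$$N=S^{-1}WS,\qquad \tilde AN=I_{O,V}\,S .$$
Step 3 therefore finds the observed vertices and their scales, and step 4 removes those scales.

If two models have the same observed distribution, Theorem 2.1 and Proposition 4.2 show that their columns agree up to order and scale. A single output of Algorithm 1 is then isomorphic to both. □

### 4.1 Example: Discrepancy Matrix on a Three-Node Tree

Let $h$ be latent and
$$X_1=\tfrac14X_h+\varepsilon_1,\qquad X_h=X_1+X_2+\varepsilon_h,\qquad X_2=\tfrac12X_h+\varepsilon_2 .$$
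The columns of $1,h,2$ are proportional to $(1,1)$, $(1,2)$ and $(1,3)$. These vectors give
$$\tilde\Gamma=\begin{pmatrix}1&1&1\\ \frac12&1&1\\ \frac13&\frac23&1\end{pmatrix},\qquad N=\begin{pmatrix}1&-\frac12&0\\-\frac12&1&-1\\0&-\frac12&1\end{pmatrix},\qquad \tilde AN=\begin{pmatrix}\frac12&0&0\\0&0&1\end{pmatrix},$$
and step 4 returns the four coefficients.

Walk-summability cannot be weakened to $\rho(\Lambda)<1$. The system
$$X_1=X_h+\varepsilon_1,\qquad X_h=\tfrac43X_1-\tfrac13X_2+\varepsilon_h,\qquad X_2=3X_h+\varepsilon_2$$
has $\rho(\Lambda)=1/\sqrt3$ and columns proportional to $(1,2)$, $(1,3)$ and $(1,1)$. After permuting and rescaling the disturbances, it has the same observed distribution as the first system. Its loop gains are different, so the two are not isomorphic.

### 4.2 Beyond Trees

For nonnegative coefficients, the same method applies to graphs with longer cycles.

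**Proposition 4.4.** *Consider models on arbitrary directed graphs with $\Lambda\ge0$, $\rho(\Lambda)<1$ and independent non-Gaussian disturbances. Assume that, for every latent $y$ and every $z\ne y$, there is an observed descendant $i$ of $y$ such that all directed paths from $z$ to $i$ pass through $y$. Then Proposition 4.2 and Theorem 4.3 hold for this class.*

*Proof.* By (2.1) and nonnegativity, $M_{iz}\ge M_{yz}M_{iy}/M_{yy}$. Equality holds for the vertex $i$ in the hypothesis, and for $i=y$ if $y$ is observed. This gives the formula for $\gamma$. The remaining arguments use only that formula. □

With signed coefficients this fails, even without feedback. Let $h$ be a latent root and $v$ an observed root. Put $X_i=X_h+\varepsilon_i$ for $i=1,2$ and $X_i=X_h+X_v+\varepsilon_i$ for $i=3,4$. Taking $X_h+X_v$ as the latent variable gives a different graph that also satisfies the path condition.

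## 5 Recovery of Latent Trees from One Cumulant

We now compute the columns. Throughout this section, the model is a minimal latent feedback tree model of relay length at most $m$.

### 5.1 Theoretical Foundation

Call a path *bare* if each interior vertex is latent and its children are exactly its two neighbours on the path. By (2.2), the columns along a bare path lie in a plane, meaning a linear space of dimension at most two. If there are two or more interior vertices, they are relays joined by two-way edges. So a bare path has at most $\max(m,1)$ interior vertices.

**Lemma 5.1.** *If $|Z|\ge3$ and the columns of $Z\subseteq V$ lie in a plane, then $Z$ lies on a bare path with both ends in $Z$. In particular, $|Z|\le\max(m,1)+2$.*

*Proof.* First let $|Z|=3$, and take a relation $\sum_{z\in Z} w_za_z=0$ with $w\ne0$. Extend $w$ by zero to $V$. The vector $x=Mw$ vanishes on $O$, so its support $H$ is a nonempty set of latent vertices. Let $\bar H$ be the smallest subtree containing $H$.

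The vector $w=Wx$ is nonzero somewhere on each connected component of $H$, because principal submatrices of $W$ are invertible. It is also nonzero at every child $c\notin\bar H$ of a vertex of $H$, because $c$ has only one neighbour in $\bar H$.

There are at least two such outside children: a single vertex $H=\{h\}$ supplies two, and otherwise each leaf of $\bar H$ supplies one. Since $w$ has at most three nonzero entries, $H$ is connected and there are exactly two outside children $c,c'$. Hence $H$ is the interior of the path from $c$ to $c'$, and its vertices have no children off that path. By minimality the path is bare. The set $Z$ consists of $c$, $c'$ and one vertex of $H$.

For larger $Z$, every three of its vertices lie on a path, so all of $Z$ does. Apply the first case to the two extreme vertices and any third one. □

A *contrast* is a linear form $x_i-\theta x_j$ on $\mathbb R^O$, with $\theta=0$ allowed. For a polynomial $F$ and a set $Z\subseteq V$, put
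$$Z_F=\{z\in Z:F(a_z)\ne0\}.$$
Under feedback, every disturbance may affect every observed variable. Nevertheless, one or two contrasts can remove all but a few of them.

**Lemma 5.2.** *For every nonempty $Z\subseteq V$ there is a polynomial $F$ with the following properties. It is a contrast or, only if $m\geq1$, a product of two contrasts. The columns of $Z_F$ lie in a plane, and*
$$1\le|Z_F|\le m+3-\deg F .$$

*Proof.* Let $U$ be the smallest subtree containing $Z$. Call $v\in U$ *visible* if it is observed or has a child outside $U$. The leaves of $U$ are visible and belong to $Z$.

Define functions on $U$ by $\xi_v(z)=M_{vz}$. If $v$ is visible, Lemmas 2.3 and 3.4 give an observed $i$ with $t(v,i)\neq0$ and $a_{iz}=t(v,i)\xi_v(z)$ for all $z\in U$. Thus a combination of two visible $\xi$'s is, up to scale, a contrast evaluated at the columns. If $U=\{v\}$, take $F=\xi_v$.

Otherwise root $U$ at a leaf. Let $u$ be a deepest vertex among the root, the visible non-leaves, and the vertices of degree at least three in $U$. Every non-leaf below $u$ is then invisible and has degree two. So each component of $U-u$ below $u$ is a path ending at a leaf. We call it a *leg*. Together with $u$, a leg forms a bare path.

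For $v\in U\setminus\{u\}$, put $\zeta_v=\xi_v-t(u,v)\xi_u$. By Lemma 2.3, $\zeta_v$ vanishes outside the branch at $u$ containing $v$, and
$$\zeta_v(v)=M_{vv}\bigl(1-t(u,v)t(v,u)\bigr)\ne0 .$$

(a) Suppose that $u$ is visible, or that some leg contains no child of $u$. Let $v$ be the leaf of any leg in the first case, and of that leg in the second, where $t(u,v)=0$. Then $F=\zeta_v$ is a contrast supported on the leg. The leg has at most $\max(m,1)+1\le m+2$ vertices.

In the remaining cases $u$ is invisible, so it has at least two legs, and each leg begins with a child of $u$. Let $v,v'$ be the leaves of two legs. Then $t(u,v)$ and $t(u,v')$ are nonzero, and
$$F_1=\frac{\xi_v}{t(u,v)}-\frac{\xi_{v'}}{t(u,v')}=\frac{\zeta_v}{t(u,v)}-\frac{\zeta_{v'}}{t(u,v')}$$
is a contrast. It is supported on the two legs and is nonzero at $v$.

(b) Suppose that $m=0$ or that $u$ has exactly two children. If $m=0$, both legs are single vertices, since an interior vertex next to $u$ would be a relay. If $u$ has exactly two children, the path from $v$ to $v'$ is bare, and the two legs together have at most $\max(m,1)+1$ vertices. In either case take $F=F_1$.

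(c) Suppose that $m\ge1$ and that $u$ has a third child. Starting through that child, follow a directed path inside $U$ until it reaches a visible vertex $v''$. This is possible because an invisible vertex has at least two children in $U$. Define $F_2$ like $F_1$, with $v''$ in place of $v'$. Then $F=F_1F_2$ is nonzero at $v$ and is supported on the leg of $v$, which has at most $m+1$ vertices. □

**Corollary 5.3.** *For every $d\ge m+2$, the tensors $a_z^{\otimes d}$, $z\in V$, are linearly independent.*

*Proof.* Suppose a linear relation has nonempty support $Z$. Take $F$ from Lemma 5.2 and fix $z\in Z_F$. For each other $y\in Z_F$, multiply $F$ by a linear form that vanishes at $a_y$ but not at $a_z$. The product has degree at most $m+2$. Raise its degree to $d$ using forms that are nonzero at $a_z$. Applying the resulting polynomial to the relation shows that the coefficient of $z$ is zero, a contradiction. □

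### 5.2 Structure Recovery Algorithm

Let $K$ be a symmetric tensor of order $k=2m+4$. Write $r_j(F)$ for the rank of the matrix obtained from $K[F]$ by using $j$ modes as the row index. Call $F$ *admissible* if it is a contrast or, when $m\ge1$, a product of two contrasts, and
$$1\le r_1(F)\le2,\qquad r_{m+1}(F)\le m+3-\deg F .$$

**Algorithm 2** Peel$(\mathcal C^{(k)},m)$

*Require:* the cumulant tensor of order $k=2m+4$.
*Ensure:* the coefficient matrix, up to isomorphism.

1. Set $K\leftarrow\mathcal C^{(k)}$.
2. While $K\ne0$:
   - Choose an admissible $F$, taking a single coordinate $x_i$ whenever one is admissible.
   - Use Lemma 2.2, with $r=r_{m+1}(F)$, to write $K[F]=\sum_{j=1}^r w_jb_j^{\otimes(k-\deg F)}$.
   - Record the $b_j$, and set $K\leftarrow K-\sum_j w_jF(b_j)^{-1}b_j^{\otimes k}$.
3. Apply Algorithm 1 to the recorded vectors.

An *operation* is an exact arithmetic operation, a comparison, or the extraction of the real roots of a univariate polynomial whose degree is bounded in terms of $m$.

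**Theorem 5.4.** *Consider a minimal latent feedback tree model of relay length at most $m$. Suppose every disturbance has a finite, nonzero cumulant of order $2m+4$. Then Algorithm 2 returns $\Lambda$ up to isomorphism. For fixed $m$, it uses polynomially many operations in $p$.*

*Proof.* We show by induction that $K=\sum_{z\in Z}\kappa_za_z^{\otimes k}$, where $Z$ is the set of vertices not yet recorded.

*An admissible form exists.* Every candidate $F$ has degree at most $m+1$, so $k-\deg F-1\ge m+2$. By Corollary 5.3, the column space of the one-mode flattening of $K[F]$ is exactly $\operatorname{span}\{a_z:z\in Z_F\}$. Also $r_{m+1}(F)\le|Z_F|$. Hence the form in Lemma 5.2 is admissible whenever $Z\ne\emptyset$.

Conversely, for any admissible $F$, the set $Z_F$ is nonempty and its columns lie in a plane. We claim that the chosen form satisfies $|Z_F|=r_{m+1}(F)$.

*The case $m\ge1$.* Lemma 5.1 gives $|Z_F|\le m+2$. Both sides of the flattening that defines $r_{m+1}(F)$ have at least $m+1$ modes. Lemma 2.2 therefore shows that its rank is $|Z_F|$.

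*The case $m=0$.* The claim holds if $|Z_F|\le2$. Otherwise Lemma 5.1 gives $Z_F=\{c,h,c'\}$, where $c,c'$ are the only children of the latent vertex $h$. Since $h$ is not a relay, neither child points back to $h$. So $a_c$ and $a_{c'}$ are supported in their respective branches at $h$.

As $F=x_i-\theta x_j$ is nonzero on both columns, $\theta\ne0$. We may assume that $i$ lies in the branch of $c$ and $j$ in the branch of $c'$. Let $z\in Z$ have $a_{iz}\ne0$. Then $z$ is not in the branch of $c'$. If $z$ is in the branch of $c$, then $a_{jz}=0$, so $F(a_z)\ne0$. Otherwise $M_{hz}\neq 0$ and
$$F(a_z)=\frac{M_{hz}}{M_{hh}}\,F(a_h)\ne0 .$$
Thus $\emptyset\ne Z_{x_i}\subseteq Z_F$, and $x_i$ is admissible. The algorithm would then have chosen a single coordinate, which cannot be nonzero on both $a_c$ and $a_{c'}$. This contradiction proves the claim.

*The update is correct.* The claim and admissibility give $2|Z_F|-1\le k-\deg F$. Lemma 2.2 therefore returns the true terms $\kappa_zF(a_z)a_z^{\otimes(k-\deg F)}$ for $z\in Z_F$. The update subtracts exactly $\kappa_za_z^{\otimes k}$ for these vertices. By Corollary 5.3, the loop stops precisely when $Z=\emptyset$. Theorem 4.3 completes the recovery.

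*Cost.* There are at most $|V|$ rounds, and $|V|\le p^{m+2}$ by Corollary 5.3. Each round considers $O(p^4)$ choices of indices. For each choice, admissibility is a condition on polynomially many minors, of bounded degree in at most two real parameters. Cylindrical algebraic decomposition in two variables decides this condition and finds a solution in polynomially many operations [Basu et al., 2006, Ch. 11]. The other steps are linear algebra and root extraction. □

For $m=0$ the search is elementary. If no coordinate is admissible, discard those with $r_1(x_i)=0$. For each remaining pair $i,j$, choose a $3\times3$ minor of the flattening of $K[x_i-\theta x_j]$ that is nonzero at $\theta=0$, and test its at most three real roots.

**Remark 5.5** (Time series). Let $X(\tau)=\sum_{s\ge0}\Lambda_s^\top X(\tau-s)+\varepsilon(\tau)$, with $\rho(\sum_s|\Lambda_s|)<1$. Suppose the coordinates of $\varepsilon$ are independent stationary processes with absolutely summable fourth cumulants. By multilinearity, the fourth cumulant of $X_O$, summed over all three lags, has the form (2.3) for $\Lambda=\sum_s\Lambda_s$. Algorithm 2 thus recovers this matrix, provided it satisfies Definition 3.1(i)–(ii), has no relays, and the summed disturbance cumulants are nonzero.

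### 5.3 Lower Bound on the Cumulant Order

**Theorem 5.6.** *For every $m\ge0$ there are two minimal latent feedback tree models of relay length $m$ whose graphs are not isomorphic and whose observed cumulants agree up to order $\max(3,2m+2)$. Every disturbance can be taken to be a nonzero multiple of a centred Gamma variable.*

*Proof.* For $m=0$, take stars with latent centre $h$ and observed leaves $1,2,3$. The coefficients are as follows.

| Model | $(\lambda_{1h},\lambda_{2h},\lambda_{3h})$ | $(\lambda_{h1},\lambda_{h2},\lambda_{h3})$ | $\rho(\Lambda)^2$ |
|---|---|---|---|
| I | $(1,1,\frac12)$ | $(\frac29,\frac29,\frac23)$ | $\frac79$ |
| II | $(\frac12,\frac12,0)$ | $(\frac12,\frac12,2)$ | $\frac12$ |

Only Model I has the edge $3\to h$. By (2.2), $X_O=\sum_zb_z\eta_z$, where $\eta_z$ is a multiple of $\varepsilon_z$ and $b_z$ is listed below. Give the $\eta_z$ the listed cumulants.

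| | $z=1$ | $z=2$ | $z=3$ | $z=h$ |
|---|---|---|---|---|
| I: $b_z$ | $(2,1,3)$ | $(1,2,3)$ | $(1,1,5)$ | $(1,1,3)$ |
| variance | $4$ | $4$ | $30$ | $10$ |
| third cumulant | $16$ | $16$ | $-60$ | $-180$ |
| II: $b_z$ | $(3,1,4)$ | $(1,3,4)$ | $(0,0,1)$ | $(1,1,4)$ |
| variance | $1$ | $1$ | $80$ | $50$ |
| third cumulant | $3$ | $3$ | $-360$ | $-180$ |

Multiples of centred Gamma variables realise any positive variance together with any nonzero third cumulant. In both models, the covariances indexed by $11,12,13,33$ are $60,56,216,912$. The third cumulants indexed by $111,112,113,123,133,333$ are
$$-96,\quad -144,\quad -600,\quad -648,\quad -2688,\quad -11496 .$$
The other entries follow by exchanging $1$ and $2$.

For $m\ge1$, put $q=m+2$ and take a path $v_1,\dots,v_q$ whose ends are the observed vertices $1$ and $2$. Given $0\le s_1<\dots<s_q$, set
$$a_{v_1}=\frac{s_2\,(1,s_1)}{s_2-s_1},\qquad a_{v_r}=(1,s_r)\quad(1<r<q),\qquad a_{v_q}=\frac{(1,s_q)}{s_q-s_{q-1}} .$$
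These vectors satisfy (2.2) with nonnegative coefficients. Indeed, each interior vector is a positive combination of its two neighbours. At the ends, take $\lambda_{v_1v_2}=s_1/(s_2-s_1)$ and $\lambda_{v_qv_{q-1}}=1/(s_q-s_{q-1})$.

The coordinate sums of the $a_v$ form a positive vector $y$ with $y=\Lambda y+\mathbf 1_O$. Every vertex reaches $O$, so $\Lambda^qy<y$ entrywise and $\rho(\Lambda)<1$. Hence the $a_v$ are the columns of a valid model of relay length $m$.

Use the even integers in $[0,2q-1]$ as slopes for one model and the odd integers for the other. The edge $v_1\to v_2$ is present only in the second. Let the variable multiplying $(1,s)$ be centred Gamma with scale $1$ and shape $\binom{2q-1}{s}$. For $j\ge2$, the difference of the two $j$th cumulant tensors is
$$(j-1)!\sum_{s=0}^{2q-1}(-1)^s\binom{2q-1}{s}(1,s)^{\otimes j}.$$
This is a finite difference of order $2q-1$, so it vanishes for $j\le2q-2=2m+2$. □

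## 6 Finite-Sample Analysis

Fix an integer $k\ge5$ and a number $\beta\in(0,1)$. We consider models without relays, with $p\ge2$ and centred disturbances, such that
$$|\lambda_{uv}|\ge\beta\ \text{ on edges},\qquad \max_{u,v}\bigl[(I-|\Lambda|)^{-1}\bigr]_{uv}\le\frac1\beta,\qquad \mathbb E|\varepsilon_v|^{2k}\le\frac1\beta,\qquad|\kappa_v|\ge\beta. \tag{6.1}$$
Here $\kappa_v$ is the $k$th cumulant. Degrees and latent depth are unrestricted. The first two conditions hold for every polytree with $\beta\le|\lambda_{uv}|\le1$. The letter $C$ denotes constants that depend only on $k$ and $\beta$ and may change from line to line.

**Theorem 6.1.** *For minimal latent feedback tree models without relays that satisfy (6.1), there is a randomised algorithm with the following guarantee. Given $k$, $\beta$, $\delta\in(0,1)$ and $n\ge(p/\delta)^C$ independent observations of $X_O$, it runs in time polynomial in $n$. With probability at least $4/5$, it returns the graph exactly and every coefficient to within $\delta$. Latent vertices are determined up to renaming and sign, and are scaled so that their columns have unit length.*

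Errors could accumulate over the rounds of Algorithm 2, so we recover all columns at once. This requires a quantitative form of Corollary 5.3.

### 6.1 Conditioning Analysis

**Lemma 6.2.** *Under the assumptions of Theorem 6.1, $|V|<2p$. For each $z\in V$ there are linear forms $\ell,\ell'$ of norm at most $p^C$ such that*
$$\ell(a_z)=\ell'(a_z)=1,\qquad \ell(a_y)\,\ell'(a_y)=0\quad\text{for all }y\ne z .$$

*Proof.* Call $f:V\to\mathbb R$ *harmonic* if
$$f(v)=\sum_c\lambda_{vc}f(c)\qquad\text{for every latent }v. \tag{6.2}$$
Then $\ell=(I-\Lambda)f$ is supported on $O$, and $f=M^\top\ell$, that is, $f(y)=\ell(a_y)$. It suffices to find harmonic functions $f,g$, bounded by $p^C$, that equal $1$ at $z$ and whose supports meet only at $z$.

*Construction.* Root $T$ at $z$, and let $\pi(v)$ be the neighbour of $v$ towards $z$. Call the children of $v$ other than $\pi(v)$ its *forward children*. All children of $z$ are forward. We give each latent vertex $v$ two *slots*.

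- If $v$ has at least two forward children, its slots are any two of them.
- Otherwise its children are $\pi(v)$ and one forward child $c$, and its slots are $v$ and $c$. In this case $v$ is not a child of $\pi(v)$, because $v$ is not a relay.

No vertex is a slot twice, and $z$ is not a slot. Hence $2|L|\le|V|-1$, which gives $|V|<2p$.

For each latent vertex, colour one slot red and the other blue. Set $f(z)=1$, and set $f=0$ at all other vertices that are not red. Proceeding outwards from $z$, solve equation (6.2) at each latent $v$ for the value at its red slot. A forward child of $v$ can be a slot only of $v$. So the only other values in this equation that can be nonzero are at $v$ and $\pi(v)$, and these are already fixed. Construct $g$ in the same way from the blue slots. The two supports meet only at $z$.

*Size.* All nonzero coefficients have absolute value in $[\beta,1/\beta]$. For $w\ne z$, the value $|f(w)|$ is therefore at most $2\beta^{-2}$ times the largest value of $|f|$ at the one or two vertices just before $w$ on the path from $z$. In particular, $f(w)=0$ if that path, excluding $z$, contains two consecutive vertices that are not red.

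Choose the colours by independent fair coins, one for each latent vertex. A path of length $d$ from $z$ contains $\lfloor d/4\rfloor$ triples of consecutive vertices, avoiding $z$ and separated by single vertices. Each triple contains two adjacent vertices that are not the two slots of one latent vertex. With probability at least $1/4$, neither is red. Different triples depend on different coins, since two slots of one vertex can both lie on the path only if they are adjacent.

Hence $\Pr(f(w)\ne0)\le(3/4)^{\lfloor d/4\rfloor}$ when $w$ is at distance $d$ from $z$, and likewise for $g$. By a union bound, some colouring makes both functions vanish beyond distance $O(\log p)$. For that colouring, they are bounded by $(2\beta^{-2})^{O(\log p)}\le p^C$. □

### 6.2 Sample Complexity

We use the stability of simultaneous diagonalisation in the following form.

**Theorem 6.3** (Bhaskara et al., 2014, Sec. 2; see also Goyal et al., 2014). *There are an absolute constant $C_0$ and a randomised polynomial-time algorithm with the following property. Let $K=\sum_{z=1}^ru_z\otimes v_z\otimes w_z$, let $B\ge2$, and let $\eta\in(0,1)$. Suppose that all dimensions are at most $B$ and that all vector norms lie in $[1/B,B]$. Suppose also that the $r$th singular values of $[u_z]$ and $[v_z]$, and the distance from each $w_z$ to the line through any other, are at least $1/B$.*

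*Given $r$ and a tensor within $(\eta/B)^{C_0}$ of $K$ entrywise, the algorithm returns all rank-one terms to within $\eta$, up to order, with probability at least $9/10$.*

*Proof of Theorem 6.1.* **Columns.** For $2\le j\le k$, let $A_j$ have columns $a_z^{\otimes j}$. The forms $\ell^{j-1}\ell'$ from Lemma 6.2 give a left inverse of $A_j$, so its smallest singular value is at least $p^{-C}$. For $y\ne z$, one of $\ell,\ell'$ vanishes at $a_y$ and equals $1$ at $a_z$. Hence $a_z^{\otimes(k-4)}$ is at distance at least $p^{-C}$ from the line through $a_y^{\otimes(k-4)}$. Also $p^{-C}\le\|a_z\|\le\sqrt p/\beta$.

By Minkowski's inequality, the moments of $X_O$ up to order $2k$ are at most $p^C$. Chebyshev's inequality and a union bound show that, with probability at least $9/10$, all sample moments up to order $k$ have error at most $p^Cn^{-1/2}$. The same holds for the plug-in estimate of $\mathcal C^{(k)}$, whose entries are fixed polynomials in those moments.

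The flattening $A_2\operatorname{diag}(\kappa_z)A_{k-2}^\top$ has rank $|V|$, and its nonzero singular values are at least $p^{-C}$. Thresholding the estimated singular values therefore gives $|V|$. Apply Theorem 6.3 with the modes grouped as $(2,2,k-4)$. For any $\eta\in(0,1)$, a sample of size $(p/\eta)^C$ yields vectors within $\eta$ of the unit columns $\tilde a_z=\pm a_z/\|a_z\|$. The total success probability is at least $4/5$.

**Discrepancies.** Let $\tilde\gamma$ be the ratio discrepancy of the unit columns. Lemmas 2.3 and 3.4 show that the minimum defining $\tilde\gamma(y,z)$ is attained at some $i$ with
$$|a_{iy}|\ge\tfrac12(\beta/2)^{1+\log_2|V|}.$$
So $|\tilde a_{iy}|\ge2\nu$ for a known threshold $\nu=p^{-C}$. Take $\eta\le\nu/2$, and minimise the estimated ratios only over indices whose estimated denominator has absolute value at least $\nu$. This set contains a true minimiser, and every retained ratio has error at most $e=p^C\eta$.

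Let $R$ be the true ratio at the selected index. Then $|R|\le|\tilde\gamma(y,z)|+2e$. By (4.1) and Lemma 2.3, either $R=\tilde\gamma(y,z)$ or $|\tilde\gamma(y,z)|\le(1-\beta)|R|$. In the second case $|R|\le2e/\beta$. In both cases, the estimate of $\tilde\gamma(y,z)$ has error at most $5e/\beta$.

**Coefficients.** The entries of $\tilde\Gamma=S^{-1}D^{-1}MS$ and of its inverse $S^{-1}WSD$ are at most $p^C$ in absolute value. The diagonal entries of the inverse exceed $1/2$. For $\eta$ below a sufficiently small inverse power of $p$, the matrices $N$ and $\tilde AN$ are therefore estimated to within $p^C\eta$.

Their nonzero entries have absolute value at least $p^{-C}$, so thresholding recovers both supports. This gives the graph and the observed labels. Step 4 of Algorithm 1 increases the error by at most another factor $p^C$. Taking $\eta=\delta p^{-C}$ with $C$ large enough completes the proof. □

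### 6.3 Limitations and Future Directions

For $m\ge1$, our results leave open whether order $2m+3$ suffices. The example for $m=0$ does not rule out recovery from third cumulants at generic parameter values. Theorem 6.1 excludes relays and uses order at least five. Its exponent is not optimised, and we have not evaluated the algorithms numerically.

## 7 Conclusion

Walk-summable linear non-Gaussian models on trees are identifiable under the same minimality condition as latent polytrees, even when latent variables form overlapping feedback loops. The smallest ratio between two mixing columns takes over the role of the lowest common ancestor. Without relays, nonzero fourth cumulants suffice to compute the model, and no lower order suffices in general. In the presence of relays, the worst-case order grows by two for each additional vertex in the longest relay chain, up to an additive error of one.

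## References

J. Adams, N. R. Hansen, and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

R. Cai, F. Xie, C. Glymour, Z. Hao, and K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.

R. Cai, Y. Shen, Z. Chen, F. Xie, Y. Xiang, and Z. Hao. Rank constraints of high-order cumulants for learning linear non-Gaussian latent polytree, 2024. As cited in Lee [2026].

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

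L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 55, 2007.

D. Deka, M. Chertkov, and S. Backhaus. Joint estimation of topology and injection statistics in distribution grids with missing nodes. *IEEE Trans. Control Netw. Syst.*, 7, 2020.

M. Drton, M. Garrote-López, N. Nikov, E. Robeva, and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767, 2025.

J. Etesami, N. Kiyavash, and T. Coleman. Learning minimal latent directed information polytrees. *Neural Comput.*, 28:1723–1768, 2016.

N. Gissibl, C. Klüppelberg, and S. Lauritzen. Identifiability and estimation of recursive max-linear models. *Scand. J. Stat.*, 48, 2021.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 49, 2008.

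C. R. Johnson and R. L. Smith. Path product matrices. *Linear Multilinear Algebra*, 46, 1999.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

S. H. Lee. *LiNGAM Models on Minimal Latent Polytrees: A Cumulant-Based Discrepancy Approach*. Thesis, Technical University of Munich, 2026.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.*, 7, 2006.

S. Park, D. Deka, S. Backhaus, and M. Chertkov. Learning with end-users in distribution grids: Topology and parameter estimation. *IEEE Trans. Control Netw. Syst.*, 7, 2020.

F. Sepehr and D. Materassi. An algorithm to learn polytree networks with hidden nodes. *NeurIPS*, 2019.

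S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.*, 7:2003–2030, 2006.

S. Talukdar, D. Deka, M. Chertkov, and M. Salapaka. Topology learning of radial dynamical systems with latent nodes. *American Control Conference*, 2018.

D. Tramontano, A. Monod, and M. Drton. Learning linear non-Gaussian polytree models. *UAI*, 2022.
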